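\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sK}{\mathsf{K}}

\begin{document}

\title{Swaps and Long Cycles in the Identification of a Massive Number of Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider matching $A$ independent sequences of length $n$ to the $A$ known distributions that generated them. Shahi, Tuninetti and Devroye state that the probability of error vanishes if and only if $\sum_{i<j}e^{-2nB(P_i,P_j)}\to0$, where $B$ is the Bhattacharyya distance. We show that this condition is not necessary, and that no condition on these distances alone is both necessary and sufficient. We replace it by non-asymptotic bounds for arbitrary families. They involve the sum $T$ of the pairwise swap error probabilities and a trimmed spectral radius $\Lambda$. If $\Lambda$ stays below $1$, the probability of error is of order $\min\{1,T\}$. If $\Lambda$ stays above $1$, the probability of error tends to one even when $T\to0$. On a fixed alphabet, $T\to0$ is necessary and sufficient for identifiability.
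\end{abstract}

\section{Introduction}
In the identification problem, each of several sources emits one i.i.d.\ sequence, and an observer must decide which source produced which sequence. For a fixed number of sources, error exponents were studied by Ahlswede and Haroutunian~\cite{AH} and by Unnikrishnan~\cite{U}. Low complexity tests for sequence matching were recently given by Zhou~\cite{Z}.

Shahi, Tuninetti and Devroye~\cite{STD} let the number $A$ of sources grow with the blocklength $n$. Their main theorem, repeated in~\cite{STD2}, states that $P_1,\dots,P_A$ are identifiable if and only if
\begin{equation}\label{eq:S}
S:=\sum_{i<j}e^{-2nB(P_i,P_j)}\to0 .
\end{equation}
Their converse uses $e^{-2nB(P_i,P_j)}$ as a lower bound on the probability of swapping $i$ and $j$. That estimate holds only to exponential order. We will see that the missing factor changes the answer, and that restoring it is not enough, because long cycles of errors can occur while all swaps are unlikely.

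Related results concern particular models. Collier and Dalalyan~\cite{CD} found minimax separation rates for matching Gaussian features. For bee identification, error exponents are studied in~\cite{TTV,TM}, and Kiah, Vardy and Yao~\cite{KVY} bound the error of a given codebook by permanents. Thresholds are known for random ensembles such as Gaussian databases~\cite{DCK} and geometric planted matchings~\cite{KN}. Ding, Wu, Xu and Yang~\cite{DWXY} proved a Bhattacharyya threshold for almost exact recovery of a planted matching with independent edge weights.

Here the family is arbitrary and deterministic. It has no symmetry, and the likelihoods of one sequence under different sources may be dependent in any way.

{\bf Contributions.}
\begin{enumerate}
\item We bound the probability of error of every family, with absolute constants, in terms of two quantities $T$ and $\Lambda$ (Theorem~\ref{thm}). This decides identifiability except in the critical window $|\Lambda-1|=O(T^{1/3})$, which we leave open.
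\item On a fixed alphabet there is no such window. We determine the probability of error up to constant factors and obtain a necessary and sufficient condition (Corollary~\ref{cor}).
\item We show that~\eqref{eq:S} is not necessary even for binary sources, that Bhattacharyya distances do not determine identifiability, and that both $T$ and $\Lambda$ are needed (Proposition~\ref{prop}).
\end{enumerate}

The reduction to single cycles and the second moment over swaps follow~\cite{STD}. Counting only paths whose partial weights stay in a strip, by first and truncated second moments, is an idea from the minimum mean-weight cycle problem~\cite{MW,DSW}. It is applied to planted matchings in~\cite{DWXY}, whose converse also works with the posterior. The new ingredients are the variational choice of the strip for a general family, a bound on overlapping paths in terms of $T$ alone, and an inequality that turns many open paths into a decoding error without closing them into cycles.

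\section{Notation}
Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to constant factors. The alphabet $\mathcal X$ is finite and may depend on $n$. We call $i\in[1:A]$ a \emph{label} and $x\in\mathcal X^n$ a \emph{sample}. Put $Q_i=P_i^{\otimes n}$ and, for $i\ne j$,
\[
\mu_{ij}(x)=\sqrt{Q_i(x)Q_j(x)},\qquad
\ell_{ij}(x)=\log\frac{Q_j(x)}{Q_i(x)},\qquad
b_{ij}=\sum_x\mu_{ij}(x)=e^{-nB(P_i,P_j)} .
\]
Terms with a vanishing factor $Q_i(x)$ are omitted from sums. Let $\rho$ be the spectral radius of the matrix $(b_{ij})$ with zero diagonal. Unmarked norms are $L^2$ or $\ell^2$ norms and the corresponding operator norms. For a nonnegative function $\psi$ on a countable set, $|\psi|$ is the sum of its values.

\section{Problem formulation}
A uniform permutation $\Sigma$ of $[1:A]$ is drawn, and we observe independent samples $X_i\sim Q_{\Sigma_i}$. Let $P_e$ be the smallest probability of error of an estimator of $\Sigma$. A sequence of families is \emph{identifiable} if $P_e\to0$. By symmetry, we compute all probabilities with $X_i\sim Q_i$.

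The probability of error for the pair $\{P_i,P_j\}$ alone is
\begin{equation}\label{eq:p}
p_{ij}=\frac12\sum_{x,x'}\min\{Q_i(x)Q_j(x'),\,Q_j(x)Q_i(x')\}
=\frac12\sum_{x,x'}\mu_{ij}(x)\mu_{ij}(x')e^{-|\ell_{ij}(x)-\ell_{ij}(x')|/2}.
\end{equation}
Put $T=\sum_{i<j}p_{ij}$ and $T_i=\sum_{j\ne i}p_{ij}$. The \emph{trimmed spectral radius} is
\begin{equation}\label{eq:Lambda}
\Lambda=\inf_{\pi,q}\ \sup_f\ \sum_{i\ne j}\sum_x\mu_{ij}(x)
\int_{-\infty}^{-\log q(x)}f_i\big(r+\log Q_i(x)\big)\,f_j\big(r+\log Q_j(x)\big)\,dr .
\end{equation}
The infimum is over positive probability vectors $\pi$ on labels and $q$ on samples. The supremum is over nonnegative $f_1,\dots,f_A\in L^2(\mathbb R)$ such that $f_i$ vanishes below $\log\pi_i$ and $\sum_i\|f_i\|^2=1$. The two cutoffs discard trajectories of the log-likelihood ratio that contribute to the union bound but are too rare to occur. By~\eqref{eq:p} and the Cauchy--Schwarz inequality,
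\begin{equation}\label{eq:compare}
T\le S/2,\qquad \Lambda\le\rho\le\sqrt{2S}.
\end{equation}

\begin{theorem}\label{thm}
For every $n$, every finite alphabet, every family $P_1,\dots,P_A$ and every $\epsilon\in(0,1]$:
\begin{enumerate}
\item[(a)] if $\Lambda\le1-\epsilon$, then $P_e\le CT/\epsilon^3$;
\item[(b)] $P_e\ge c\min\{1,T\}$, whatever the value of $\Lambda$;
\item[(c)] if $\Lambda\ge1+\epsilon$, then $P_e\ge1-CT/\epsilon^3$.
\end{enumerate}
In particular, a sequence of families is identifiable if $T\to0$ and $\limsup\Lambda<1$, and only if $T\to0$ and $\limsup\Lambda\le1$.
\end{theorem}

By~\eqref{eq:compare}, part (a) contains the sufficiency of~\eqref{eq:S}. The next two statements are proved in Appendix~\ref{app:ex}.

\begin{corollary}\label{cor}
For every family, $P_e\asymp\min\{1,T\}$ with constants depending only on $|\mathcal X|$. Thus, on a fixed alphabet, a sequence of families is identifiable if and only if $T\to0$. If every $P_i$ gives every letter probability at least $p_0>0$, then, with constants depending only on $p_0$,
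\begin{equation}\label{eq:explicit}
P_e\asymp\min\Big\{1,\ \sum_{i<j}\frac{e^{-2nB(P_i,P_j)}}{\sqrt{1+nB(P_i,P_j)}}\Big\}.
\end{equation}
\end{corollary}

\begin{proposition}\label{prop}
\begin{enumerate}
\item[(i)] There is an identifiable sequence of binary families with $S\to\infty$.
\item[(ii)] For each $\omega>0$ there are two sequences of families with $A=\lceil\omega(4/3)^n\rceil$ and all Bhattacharyya distances equal to $\log(4/3)$, with the following properties. The first is not identifiable. The second has $T\to0$ and $\Lambda\to\omega$, so that $P_e\to0$ if $\omega<1$ and $P_e\to1$ if $\omega>1$.
\item[(iii)] There is an identifiable sequence with $\lim\rho>1$. Hence $\Lambda$ cannot be replaced by $\rho$.
\end{enumerate}
\end{proposition}

We prove Theorem~\ref{thm} in the two subsections below, after some preparation. The lemmas are proved in the appendices.

\begin{lemma}\label{lem:overlap}
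Let $i\ne j$ and $k\ge1$.
\begin{enumerate}
\item[(i)] If $D_1,D_2,\dots$ are disjoint sets on each of which $\ell_{ij}$ varies by at most $k$, then $\sum_u\mu_{ij}(D_u)^2\le Ckp_{ij}$.
\item[(ii)] If each $I_x$ is an interval of length at most $k$, then for nonnegative $f,g\in L^2(\mathbb R)$,
\[
\sum_x\mu_{ij}(x)\int_{I_x}f\big(r+\log Q_i(x)\big)g\big(r+\log Q_j(x)\big)\,dr\le C\sqrt{kp_{ij}}\,\|f\|\|g\| .
\]
\end{enumerate}
\end{lemma}

Call $y=(i,s)$ a \emph{label state} and $z=(x,r)$ a \emph{sample state}, with real \emph{levels} $s$ and $r$. Given $\pi$ and $q$, their \emph{depths} are
\[
a(y)=s-\log\pi_i,\qquad \bar a(z)=-r-\log q(x).
\]
Let $K_d$ be the symmetric operator whose quadratic form is that of~\eqref{eq:Lambda}, with the restrictions $a\ge0$ and $\bar a\ge0$ replaced by $a\ge d$ and $\bar a\ge d$. Thus $\Lambda=\inf_{\pi,q}\|K_0\|$.

Suppose that, for each $(i,j,x)$, the variable $r$ is confined to an interval of length $k\ge1$. Summing Lemma~\ref{lem:overlap}(ii) over $i\ne j$ shows that the resulting operator has norm at most $C\sqrt{kT}$. The difference between $K_d$ and $K_0$ is dominated by three such operators, one for each of the three states in a term of~\eqref{eq:Lambda}. Hence
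\begin{equation}\label{eq:stable}
\|K_d-K_0\|\le C\sqrt{(1+|d|)T}.
\end{equation}

Parts (a) and (c) are trivial unless $0<T\le c_1\epsilon^3$, where $c_1$ is a small absolute constant. In proving them we assume this and put
\[
d=c_0\epsilon^2/T .
\]
We choose $c_0$ so that, by~\eqref{eq:stable}, $\|K_{d'}-K_0\|\le\epsilon/4$ whenever $|d'|\le2d$. We then choose $c_1$ so that $d\epsilon\ge c_0/c_1$ exceeds every absolute constant needed below.

A \emph{path} is a sequence $\gamma=(i_0,\dots,i_m)$ of distinct labels, with $m\ge0$. Writing $x_t=X_{i_t}$, define
\begin{equation}\label{eq:w}
W(\gamma)=\frac{\prod_{t<m}Q_{i_{t+1}}(x_t)}{\prod_{t\le m}Q_{i_t}(x_t)},\qquad
w(\gamma)=\pi_{i_0}\,q(x_m)\,W(\gamma).
\end{equation}

\subsection{Upper bound on the probability of error}
Let $\Lambda\le1-\epsilon$. Choose $\pi,q$ with $\|K_0\|\le1-3\epsilon/4$, and put $K=K_{-d-1}$. Then $\|K\|\le1-\epsilon/2$.

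For a path with $W>0$, a starting level $s_0$ determines the levels
\[
r_t=s_t-\log Q_{i_t}(x_t),\qquad s_{t+1}=r_t+\log Q_{i_{t+1}}(x_t).
\]
Write $a_t=a(i_t,s_t)$ and $\bar a_t=\bar a(x_t,r_t)$. The subpath from $t$ to $u$ has $w=e^{-a_t-\bar a_u}$. Call a path \emph{heavy} if $w>e^d$.

\emph{Heavy paths are rare.} If a heavy path exists, there is one with no heavy proper subpath. Start it at any $a_0\in[0,1]$. Then $\bar a_m<-d$, and minimality gives $\bar a_t\ge-d-1$ for $t<m$ and $a_t\ge a_0$ for all $t$. The probability of its samples is
\[
\prod_{t\le m}Q_{i_t}(x_t)=\sqrt{\pi_{i_0}}\,e^{a_0/2}\Big(\prod_{t<m}\mu_{i_ti_{t+1}}(x_t)\Big)\sqrt{Q_{i_m}(x_m)q(x_m)}\,e^{\bar a_m/2}.
\]
Integrate over $a_0\in[0,1]$ and sum over labels and samples. The expected number of such paths with $m$ steps is at most $\sqrt e\,\langle F,K^mF'\rangle$, where
\[
F(i,s)=\sqrt{\pi_i}\,\one\{0\le a\le1\},\qquad
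F'(i,s)=\sum_x\sqrt{Q_i(x)}\,v\big(x,s-\log Q_i(x)\big),\qquad
v(x,r)=\sqrt{q(x)}\,e^{\bar a/2}\one\{\bar a<-d\}.
\]
Here $\|F\|=1$. The map $v\mapsto F'$ is the adjoint of $f\mapsto\sum_i\sqrt{Q_i(x)}f_i(r+\log Q_i(x))$. On a strip where $\bar a$ lies in a unit interval, this sum has squared norm at most $(1+C\sqrt T)\|f\|^2$. Indeed, the diagonal terms give at most $\|f\|^2$, and Lemma~\ref{lem:overlap}(ii) bounds the others. Summing over strips gives $\|F'\|\le Ce^{-d/2}$. Summing over $m$, a heavy path exists with probability at most $Ce^{-d/2}/\epsilon$.

\emph{The remaining cycles.} If the maximum likelihood decoder errs, there is a cycle $i_0,\dots,i_{m-1},i_m=i_0$ with $m\ge2$ and
\[
a_m-a_0=\sum_{t<m}\ell_{i_ti_{t+1}}(x_t)\ge0 .
\]
After a rotation of the cycle, $a_t\ge a_0$ for all $t\le m$. Start at $a_0\in[0,1]$. If no path is heavy, then $\bar a_t\ge-d-1$ for $t<m$. The samples have probability $e^{(a_0-a_m)/2}\prod_t\mu_{i_ti_{t+1}}(x_t)$.

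Let $g_i$ equal $e^{-a/2}\one\{a\ge0\}$ on label $i$ and zero on the other labels. The expected number of these cycles of length $m$ is at most
\[
e\sum_i\langle g_i,K^mg_i\rangle\le e\,\|K\|^{m-2}\sum_i\|Kg_i\|^2 .
\]
Splitting $g_i$ into unit intervals, Lemma~\ref{lem:overlap}(ii) gives $\|Kg_i\|^2\le CT_i$. Therefore
\[
P_e\le C(e^{-d/2}+T)/\epsilon\le CT/\epsilon^3,
\]
which proves (a).

\subsection{Lower bound on the probability of error}
Let $\Theta=\sum_\sigma\prod_iQ_{\sigma_i}(X_i)/Q_i(X_i)$, the sum being over all permutations. Then $1/\Theta$ is the posterior probability of the true permutation.

\begin{lemma}\label{lem:post}
We have $(1-P_e)^2\le\EE[1/\Theta]$. Moreover, for any probability vectors $\pi$ and $q$, the sum $Y=\sum_\gamma w(\gamma)$ over all paths satisfies $\EE[Y/\Theta]\le1$.
\end{lemma}

\subsubsection{Swaps}
Let $\xi_{ij}=\{Q_j(X_i)Q_i(X_j)\ge Q_i(X_i)Q_j(X_j)\}$. By~\eqref{eq:p}, $p_{ij}\le\PP[\xi_{ij}]\le2p_{ij}$. Put
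\[
h_{ij}(u)=\sum_{x'}\mu_{ij}(x')e^{-|u-\ell_{ij}(x')|/2}.
\]
Grouping $\ell_{ij}$ into unit intervals, Young's inequality and Lemma~\ref{lem:overlap}(i) give $\|h_{ij}\|\le C\sqrt{p_{ij}}$. Also,
\[
\PP[\xi_{ij}\mid X_i=x]=\sum_{x':\,\ell_{ij}(x')\le\ell_{ij}(x)}\mu_{ij}(x')e^{\ell_{ij}(x')/2}\le e^{\ell_{ij}(x)/2}h_{ij}(\ell_{ij}(x)).
\]
The function $h_{ij}$ changes by at most a factor $\sqrt e$ over a unit interval. So for distinct $i,j,k$,
\[
\PP[\xi_{ij}\cap\xi_{ik}]\le e\sum_{x:\,Q_i(x)>0}\mu_{jk}(x)\int_0^1h_{ij}(u+\ell_{ij}(x))\,h_{ik}(u+\ell_{ik}(x))\,du\le C\sqrt{p_{ij}p_{ik}p_{jk}},
\]
by Lemma~\ref{lem:overlap}(ii) with $I_x=[0,1]-\log Q_i(x)$.

The sum of $\sqrt{p_{ij}p_{ik}p_{jk}}$ is the trace of the cube of a matrix with Frobenius norm $\sqrt{2T}$, so it is at most $(2T)^{3/2}$. Swaps on disjoint pairs are independent. The second moment inequality now gives
\[
\PP\Big[\bigcup_{i<j}\xi_{ij}\Big]\ge\frac{T^2}{2T+CT^{3/2}+4T^2}\ge c\min\{1,T\}.
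\]
On this union $\Theta\ge2$, and always $\Theta\ge1$. Lemma~\ref{lem:post} therefore proves (b).

\subsubsection{Long cycles}
Let $\Lambda\ge1+\epsilon$. By Lemma~\ref{lem:post}, it suffices to find $\pi,q$ for which $Y$ is large with high probability. We construct a Markov chain that proposes paths, and show that many of its paths are present in the data. Put
\[
\eta=1/\lceil10/\epsilon\rceil,\qquad\lambda=e^\eta,\qquad\beta=1/200 .
\]
From now on, levels lie in $\eta\mathbb Z$. Let $L_i(x)$ be $\log Q_i(x)$ rounded down to $\eta\mathbb Z$. For $z=(x,r)$ and $y=(i,s)$, put $H_1(z,y)=\sqrt{Q_i(x)}\,\one\{s=r+L_i(x)\}$. For a function $\psi\ge0$ on label states, put
\[
G_\psi(z)=\sum_{y,y'\text{ with different labels}}H_1(z,y)H_1(z,y')\sqrt{\psi(y)\psi(y')}.
\]
A \emph{flow} is a pair $(\psi,\zeta)$ of finitely supported nonnegative functions with $\zeta\le G_\psi$. Since $G_\psi$ is concave and homogeneous in $\psi$, flows form a convex cone. This cone is invariant under a common shift of all levels.

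The \emph{loads} of a flow are $\sum_s\psi(i,s)e^{-s}$, one for each label, and $\sum_r\zeta(x,r)e^r$, one for each sample. A flow is \emph{feasible} if $|\zeta|>0$ and all loads are at most $1$. Its \emph{value} is
\[
\Phi=|\zeta|^{\beta-1}\big(|\zeta|-\lambda|\psi|\big).
\]
For a function $\chi$ from sample states to $[0,1]$, let $H(z,y)=\sqrt{\chi(z)}H_1(z,y)$. Let $\sK$ be $H^{\mathsf T}H$ with the entries between states of the same label set to zero.

\begin{lemma}\label{lem:flow}
The supremum $\Phi^*$ of the values of feasible flows is finite. There are $f\ge0$ and $\chi$ such that $(\psi,\zeta)=(f^2,\chi G_{f^2})$ is feasible, has value $\Phi\ge\max\{2^{-\beta}\Phi^*,e^{\beta d/2}\}$, and satisfies $\sK f\ge\lambda f$.
\end{lemma}

Fix this flow, and keep only the label states in the support of $f$. Put $N=|\zeta|=\langle f,\sK f\rangle$ and $\kappa=1-\lambda\|f\|^2/N$. Since $\Phi=N^\beta\kappa$,
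\begin{equation}\label{eq:N}
N\ge e^{d/2},\qquad\kappa\ge N^{-\beta},\qquad1/\eta\le\log N .
\end{equation}
In particular, $N$ exceeds any absolute constant that we need. Let $R$ be the diagonal matrix with entries $f/\sK f\le1/\lambda$, and put
\[
J=HR^{1/2},\qquad M=R^{1/2}\sK R^{1/2},\qquad\phi=\sqrt{f\cdot\sK f/N},\qquad\bar\phi=J\phi=Hf/\sqrt N .
\]
Then $M\phi=\phi$ and $\phi>0$, so $\|M\|=1$. The matrix $J^{\mathsf T}J-M$ is diagonal with entries in $[0,1]$, so $\|J\|^2\le2$.

Let $\LL$ be the law of the following stationary reversible chain $y_0,z_0,y_1,z_1,\dots$, where $y_t=(i_t,s_t)$ and $z_t=(x_t,r_t)$. The state $y_0$ has law $\phi^2$. From $y$, the chain moves to $(z,y')$ with probability $J(z,y)J(z,y')\phi(y')/\phi(y)$, provided the labels of $y$ and $y'$ differ. Each $z_t$ has law $\zeta/N$.

Define depths, $w$ and $Y$ using the probability vectors
\[
\pi_i=\sum_s\phi(i,s)^2,\qquad q(x)=\frac1{2N}\sum_r\zeta(x,r)+\frac12\sum_i\pi_iQ_i(x).
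\]
They are positive on all labels and samples that the chain visits. We have $f^2\le N\phi^2$. The off-diagonal terms of $(Hf)^2$ sum to $\zeta$, and bounding its diagonal terms gives
\begin{equation}\label{eq:marg}
\sum_r\bar\phi(x,r)^2\le2q(x).
\end{equation}

The near-maximality of $\Phi$ forces the chain to travel from one cutoff to the other. Let $U=\{y:a(y)\le2\log N\}$ and $V=\{z:\bar a(z)\le2\log N\}$.

\begin{lemma}\label{lem:cross}
There is an integer $m\in[N^{3\beta},4N^{3\beta}]$ with $\LL[y_0\in U,\ z_m\in V]\ge cN^{-8\beta}$.
\end{lemma}

\begin{lemma}\label{lem:second}
For this $m$, there is a function $Z$ of $X_1,\dots,X_A$ such that
\[
\EE Z\ge cN^{-8\beta},\qquad\operatorname{Var}Z\le N^{-1/10}(\EE Z)^2,\qquad Z\le\sqrt2\,N^2\lambda^{-(m-1)/2}\,Y .
\]
\end{lemma}

By~\eqref{eq:N}, $\log\lambda^m\ge N^{3\beta}/\log N$. Chebyshev's inequality thus shows that $Y\ge N$ with probability at least $1-4N^{-1/10}$. By Lemma~\ref{lem:post},
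\[
(1-P_e)^2\le\PP[Y<N]+\EE[Y/\Theta]/N\le5N^{-1/10}.
\]
Hence $1-P_e\le3e^{-d/40}\le CT/\epsilon^2$. This proves (c) and completes the proof of Theorem~\ref{thm}.\hfill$\square$

\section{Conclusion}
Identification of an arbitrary family can fail through swaps, measured by $T$, or through long cycles, which appear when $\Lambda$ exceeds $1$. Below that threshold, $T$ gives the order of the probability of error. On a fixed alphabet, the second mechanism cannot occur without the first. For growing alphabets, the behavior in the window $|\Lambda-1|=O(T^{1/3})$ remains open.

\appendices

\section{Proof of Lemma~\ref{lem:overlap}}
For $u\in\mathbb Z$, let $n_u=\mu_{ij}\{u\le\ell_{ij}<u+1\}$. By~\eqref{eq:p}, $\sum_un_u^2\le2\sqrt e\,p_{ij}$. The sum in (i) is at most
\[
\sum_{|u-v|\le k+1}n_un_v\le(2k+3)\sum_un_u^2,
\]
which proves (i).

For (ii), let $D_{uv}$ be the set of $x$ for which the left endpoints of $I_x+\log Q_i(x)$ and $I_x+\log Q_j(x)$ lie in $[uk,(u+1)k)$ and $[vk,(v+1)k)$, respectively. On $D_{uv}$, $\ell_{ij}$ varies by at most $2k$. Let $F_u$ and $F'_u$ be the norms of $f$ and $g$ on $[uk,(u+2)k)$. The left side of (ii) is at most
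\[
\sum_{u,v}\mu_{ij}(D_{uv})F_uF'_v\le2\|f\|\|g\|\Big(\sum_{u,v}\mu_{ij}(D_{uv})^2\Big)^{1/2},
\]
and (i) applies.\hfill$\square$

\section{Proof of Lemma~\ref{lem:post}}
Let $\mathsf p$ be the posterior law of $\Sigma$. Under the uniform prior,
\[
\EE[1/\Theta]=\EE\sum_\sigma\mathsf p(\sigma)^2\ge\big(\EE\max_\sigma\mathsf p(\sigma)\big)^2=(1-P_e)^2 .
\]

Let $\mathsf Z(x_1,\dots,x_A)=\sum_\sigma\prod_kQ_{\sigma_k}(x_k)$. Let $\mathsf Z_i$ be the same sum with $Q_i$ replaced by $q$. For a path with $i_0=i$, the product $q(X_{i_m})W(\gamma)\prod_kQ_k(X_k)$ is the term of $\mathsf Z_i$ indexed by the cycle $(i_0\,i_1\cdots i_m)$. Different paths from $i$ give different terms. Hence $Y/\Theta\le\sum_i\pi_i\mathsf Z_i/\mathsf Z$.

The ratio $\mathsf Z_i/\mathsf Z$ is symmetric in the $A$ samples, so its mean can be computed under the mixture $\mathsf Z/A!$. That mean is at most $\sum_{x_1,\dots,x_A}\mathsf Z_i/A!=1$.\hfill$\square$

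\section{Proof of Lemma~\ref{lem:flow}}
A feasible flow has $\psi(i,s)\le e^s$, and therefore $\zeta(x,r)\le\min\{e^{-r},A^2e^r\}$. This bound is summable, so $\Phi^*<\infty$.

\emph{Discretization.} Fix any positive $\pi,q$. Since $\|K_d\|\ge1+3\epsilon/4$, there is a nonnegative $g$ with bounded support in $\{a\ge d\}$ such that $\|g\|=1$ and $\langle g,K_dg\rangle\ge1+\epsilon/2$. For $s,r\in\eta\mathbb Z$, put
\[
\psi(i,s)=\int_s^{s+1+\eta}g_i^2,\qquad
\zeta(x,r)=\sum_{i\ne j}\mu_{ij}(x)\int_r^{r+1}\one\{\bar a(x,u)\ge d\}\,g_i(u+\log Q_i(x))\,g_j(u+\log Q_j(x))\,du .
\]
By Cauchy--Schwarz, this is a flow. It has $|\psi|=(1+\eta)/\eta$ and $|\zeta|\ge(1+\epsilon/2)/\eta$, and it is supported on $a\ge d-2$ and $\bar a\ge d$. After scaling,
\begin{equation}\label{eq:normal}
|\zeta|=1,\qquad|\psi|\le\lambda^{-2}.
\end{equation}
The sum of its loads, weighted by $\pi$ and $q$, is $\sum\psi e^{-a}+\sum\zeta e^{-\bar a}\le9e^{-d}$.

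\emph{Separation.} The load vectors of the flows satisfying~\eqref{eq:normal} form a convex set in a finite-dimensional space. Suppose that none has all its coordinates below $20e^{-d}$. A separating hyperplane then gives a probability vector on the disjoint union of labels and samples under which every such flow has mean load at least $20e^{-d}$. This vector is at most $2(\pi,q)$ for some positive probability vectors $\pi,q$. The preceding paragraph gives a flow with mean load at most $18e^{-d}$, a contradiction.

So some flow satisfying~\eqref{eq:normal} remains feasible after multiplication by $e^d/20$. As $d\epsilon$ is large,
\[
\Phi^*\ge(e^d/20)^\beta(1-1/\lambda)\ge2e^{\beta d/2}.
\]

\emph{Pruning.} Take a feasible flow $(\psi_0,\chi G_{\psi_0})$ of value at least $2^{-\beta}\Phi^*$. Keeping $\chi$ fixed, maximize the value of $(f^2,\chi G_{f^2})$ over $0\le f\le\sqrt{\psi_0}$. These flows have loads at most $1$. The maximum is attained by compactness, since $\Phi\le|\zeta|^\beta$ keeps $|\zeta|$ away from zero on positive superlevel sets.

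Put $N=\langle f,\sK f\rangle$ at the maximizer. Where $f(y)>0$, the derivative of $\Phi$ in $f(y)$ is nonnegative, that is,
\[
\big(\beta+(1-\beta)\lambda\|f\|^2/N\big)(\sK f)(y)\ge\lambda f(y).
\]
The bracket is at most $1$ because $\Phi>0$. Hence $\sK f\ge\lambda f$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:cross}}
We split the flow with a slowly varying cutoff, as in the IMS localization method~\cite{Si}, and shift the two parts in opposite directions.

Let $\mathsf P$ be the transition operator of $(y_t)$. It is self-adjoint on $L^2(\phi^2)$, and inner products in this proof refer to that space. Put $\tau=\lceil N^{3\beta}\rceil$. Let $\theta_t(y)$ be the probability that the chain started at $y$ visits $U$ by time $t$, and let $\theta=\tau^{-1}\sum_{t<\tau}\theta_t$. Then $\theta=1$ on $U$. Since $\mathsf P\theta_t\le\theta_{t+1}$, we have $\mathsf P\theta-\theta\le1/\tau$. Therefore
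\begin{equation}\label{eq:dir}
\EE_\LL\big(\theta(y_0)-\theta(y_1)\big)^2=2\langle1-\theta,\mathsf P\theta-\theta\rangle\le2/\tau .
\end{equation}

Define $\psi^+=\theta f^2$, $\psi^-=(1-\theta)f^2$, and
\begin{align*}
\zeta^+(z)&=N\,\EE_\LL\big[\min\{\theta(y_0),\theta(y_1)\};\ z_0=z\big]\,\one\{z\notin V\},\\
\zeta^-(z)&=N\,\EE_\LL\big[\min\{1-\theta(y_0),1-\theta(y_1)\};\ z_0=z\big].
\end{align*}
Both pairs are flows with loads at most $1$, since a minimum is at most a geometric mean. Write $|\zeta^+|+|\zeta^-|=N(1-\iota)$. By~\eqref{eq:dir}, the bound $\theta\le\sum_{t<\tau}\mathsf P^t\one_U$ and reversibility,
\begin{equation}\label{eq:loss}
\iota\le\sqrt{2/\tau}+\sum_{t<\tau}\LL[y_0\in U,\ z_t\in V].
\end{equation}

The function $\psi^-$ vanishes on $U$, and $\sum_sf(i,s)^2\le N\pi_i$. So its label loads are at most $1/N$. Likewise, $\zeta^+$ vanishes on $V$, and $\sum_r\zeta(x,r)\le2Nq(x)$. So its sample loads are at most $2/N$.

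Raise all levels of $(\psi^+,\zeta^+)$ by $2$, lower all levels of $(\psi^-,\zeta^-)$ by $2$, and add the two flows. Every load of the sum is at most $e^{-2}+2e^2/N\le1/4$. If $\iota<\kappa$, four times this sum is feasible and has value at least $(4N)^\beta(\kappa-\iota)$. This value is at most $\Phi^*\le(2N)^\beta\kappa$. In all cases, therefore,
\[
\iota\ge(1-2^{-\beta})\kappa\ge cN^{-\beta}.
\]

By~\eqref{eq:loss}, some $t<\tau$ has $\LL[y_0\in U,z_t\in V]\ge cN^{-4\beta}$. Put $g(y)=\one_U(y)\,\LL[z_t\in V\mid y_0=y]$ and $m=2\tau+t$. Then
\[
\LL[y_0\in U,\ z_m\in V]\ge\langle g,\mathsf P^{2\tau}g\rangle=\|\mathsf P^\tau g\|^2\ge\langle g,1\rangle^2\ge cN^{-8\beta}.
\]
\hfill$\square$

\section{Proof of Lemma~\ref{lem:second}}
A \emph{trajectory} is a sequence $\gamma=(y_0,z_0,\dots,y_m,z_m,y_{m+1})$ of positive probability
\[
\LL(\gamma)=\phi(y_0)\Big(\prod_{t=0}^mJ(z_t,y_t)J(z_t,y_{t+1})\Big)\phi(y_{m+1}).
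\]
It is \emph{simple} if $i_0,\dots,i_m$ are distinct. It is \emph{deep} if $a(y_t)\ge h$ and $\bar a(z_t)\ge h$ for all $t\le m$, where $h=\frac12\log N$. Put
\[
\alpha(y)=e^{-a(y)/4}\one\{a(y)\ge h\},\qquad\bar\alpha(z)=e^{-\bar a(z)/4}\one\{\bar a(z)\ge h\},
\]
and let $\alpha_i$ be the restriction of $\alpha$ to label $i$. By~\eqref{eq:N}, all the sums $\sum_s\alpha(i,s)$ and $\sum_r\bar\alpha(x,r)$ are at most
\[
\delta:=CN^{-1/8}\log N\le1 .
\]

Let $\nu_{ij}(u)=\mu_{ij}\{L_j-L_i=u\}$. Lemma~\ref{lem:overlap}(i) gives $\|\nu_{ij}\|^2\le Cp_{ij}$. Since $M\le\sK$ entrywise and $\sK((i,s),(j,s+u))\le\nu_{ij}(u)$, a row of $\sK$ or $M$ with label $i$ has norm at most $C\sqrt{T_i}$. In particular,
\begin{equation}\label{eq:row}
\|M^k\alpha_i\|\le\|M\alpha_i\|\le C\delta\sqrt{T_i}\qquad(k\ge1).
\end{equation}

\emph{Step 1: most trajectories are deep and simple.} Feasibility gives $\sum_z\zeta(z)e^{-\bar a(z)}\le1$, so $\LL[\bar a(z_t)<h]\le N^{-1/2}$. It also gives $f(y)\le\sqrt{\pi_i}\,e^{a(y)/2}$, while $(\sK f)(y)\le C\sqrt{T_iN}$. Hence
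\[
\LL[a(y_t)<h]\le C\eta^{-1}e^{h/2}N^{-1/2}\sum_i\sqrt{\pi_iT_i}\le CN^{-1/4}\log N .
\]

Since $q\ge\pi_iQ_i/2$, we have $a(y_t)+\bar a(z_t)\le\log(2/\pi_{i_t}^2)$. On a deep trajectory, it follows that $\phi(y_t)\le\sqrt{\pi_{i_t}}\le\alpha(y_t)$ for $t\le m$. Consecutive labels differ, and for $t+2\le u\le m$,
\[
\LL[\text{deep},\ i_t=i_u]\le\sum_i\langle\alpha_i,M^{u-t}\alpha_i\rangle\le\sum_i\|M\alpha_i\|^2\le C\delta^2 .
\]
So the probability of failing to be deep and simple is at most $Cm^2\delta^2$.

\emph{Step 2: detours have small weight.} Let $\Gamma$ be the matrix with rows indexed by samples whose only nonzero entries are $\Gamma(x,(x,r))=\bar\alpha(x,r)$. Then $\|\Gamma\|\le\delta$. Let $\Pi_i$ be the projection that removes label $i$. Define vectors indexed by samples:
\[
e_{0,i}=\Gamma J\alpha_i,\qquad e_{k,i}=\Gamma J\Pi_iM^k\alpha_i\quad(k\ge1).
\]
The entry $e_{k,i}(x)$ is the weight of detours from sample $x$ to label $i$ through $k$ intermediate labels. We claim that
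\begin{equation}\label{eq:detour}
\sum_i\langle e_{k,i},e_{k',i}\rangle\le C\delta^2\log N\qquad\text{whenever }k+k'\ge1 .
\end{equation}

For $k,k'\ge1$, this follows from~\eqref{eq:row}. For $k'=0$, the $i$th term is $\langle M^k\alpha_i,\Pi_iJ^{\mathsf T}\Gamma^{\mathsf T}\Gamma J\alpha_i\rangle$. We have $\bar\alpha(x,r)\bar\alpha(x,r')\le e^{-|r-r'|/4}$. So for $j\ne i$, the entry of $J^{\mathsf T}\Gamma^{\mathsf T}\Gamma J$ at $((j,s'),(i,s))$ is at most $\sum_u\nu_{ij}(u)e^{-|s'-s-u|/4}$. Young's inequality gives
\[
\|\Pi_iJ^{\mathsf T}\Gamma^{\mathsf T}\Gamma J\alpha_i\|\le C\eta^{-1}\delta\sqrt{T_i}.
\]
Together with~\eqref{eq:row}, this proves~\eqref{eq:detour}.

Call $(k,u,t)\in[0:m]^3$ \emph{admissible} if $t\ne u$ and $(k,t)\ne(0,u+1)$. For such a triple, put
\[
D(k,u,t)=\frac{\bar\alpha(z_u)\,e_{k,i_t}(x_u)\,\alpha(y_t)}{\sqrt{q(x_u)\pi_{i_t}}}.
\]
Let $k'=t-u-1$ if $t>u$, and $k'=u-t$ if $t<u$. Then $k+k'\ge1$. For $y=(i,s)$, the probability $\LL[\text{simple},z_u=z,y_t=y]$ is at most $\bar\phi(z)J(z,y)\phi(y)$ if $k'=0$. If $k'\ge1$, it is at most $\bar\phi(z)(J\Pi_iM^{k'})(z,y)\phi(y)$. Using $\bar\phi\le\sqrt{2q}$, $\phi\le\sqrt\pi$ and~\eqref{eq:detour}, we get
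\[
\EE_\LL[D(k,u,t);\ \text{simple}]\le\sqrt2\sum_i\langle e_{k,i},e_{k',i}\rangle\le C\delta^2\log N .
\]

Call a trajectory \emph{good} if it is deep and simple, has $y_0\in U$ and $z_m\in V$, and satisfies $D(k,u,t)\le\frac12(m+1)^{-3}$ for all admissible triples. By Lemma~\ref{lem:cross}, Step 1 and Markov's inequality,
\[
\LL[\text{good}]\ge cN^{-8\beta}-Cm^6\delta^2\log N\ge cN^{-8\beta},
\]
because $26\beta<1/4$. Define
\[
Z=\sum_{\gamma\text{ good}}\LL(\gamma)\prod_{t=0}^m\frac{\one\{X_{i_t}=x_t\}}{Q_{i_t}(x_t)} .
\]
Good trajectories are simple, so $\EE Z=\LL[\text{good}]$.

\emph{Step 3: comparison with $Y$.} Consider the stretch of a simple trajectory from $y_t$ to $z_u$, where $t\le u$. Let $W$ and $w$ be given by~\eqref{eq:w} for its labels and samples. The bound $R\le1/\lambda$ and the rounding of the logarithms give, respectively,
\begin{gather}
\frac{J(z_t,y_t)J(z_t,y_{t+1})\cdots J(z_u,y_u)}{\prod_{v=t}^uQ_{i_v}(x_v)}\le\lambda^{-(u-t)}\sqrt W,\label{eq:stretch}\\
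\lambda^{-(u-t+1)}\le w\,e^{a(y_t)+\bar a(z_u)}\le\lambda^{u-t}.\label{eq:round}
\end{gather}

Fix the labels $i_0,\dots,i_m$ and take $x_t=X_{i_t}$. Then $s_0$ determines all levels up to $r_m$. Apply~\eqref{eq:stretch} with $t=0$ and $u=m$, sum over $y_{m+1}$, and then sum over $s_0$. By Cauchy--Schwarz and~\eqref{eq:marg}, these labels contribute at most
\[
\lambda^{-m}\sqrt W\sum_{s_0}\phi(y_0)\bar\phi(z_m)\le\lambda^{-m}\sqrt{2w}
\]
to $Z$. If the contribution is nonzero, then $y_0\in U$ and $z_m\in V$ for some $s_0$, so~\eqref{eq:round} gives $w\ge N^{-4}\lambda^{-(m+1)}$. Hence $\sqrt w\le N^2\lambda^{(m+1)/2}w$. Summing over paths gives $Z\le\sqrt2N^2\lambda^{-(m-1)/2}Y$.

\emph{Step 4: the variance.} Expand $\EE Z^2$ over pairs of good trajectories $\gamma,\gamma'$. Pairs with no common label at times $0,\dots,m$ contribute at most $(\EE Z)^2$. Any other pair contributes zero unless it assigns the same sample to each common label. In that case it contributes $\LL(\gamma)\LL(\gamma')\prod1/Q_i(x)$, the product being over common labels.

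Fix $\gamma$. Divide the common labels, in the order in which $\gamma'$ visits them, into maximal runs along which $\gamma'$ follows $\gamma$ consecutively. Suppose there are $j\ge1$ runs, and run $l$ occupies positions $t_l,\dots,u_l$ of $\gamma$. Each run is specified by $t_l$, $u_l$ and its starting time in $\gamma'$. So there are at most $(m+1)^{3j}$ patterns.

Let $k_l$ be the number of labels of $\gamma'$ between runs $l$ and $l+1$. The triple $(k_l,u_l,t_{l+1})$ is admissible, since $\gamma'$ is simple and the runs are maximal.

Let $y'$ and $z'$ be the first and last states of $\gamma'$ in run $l$. The two trajectories have the same labels and samples there, so $a(y')+\bar a(z')=a(y_{t_l})+\bar a(z_{u_l})$. Both are deep. By~\eqref{eq:stretch} and~\eqref{eq:round}, the factors of $\LL(\gamma')$ inside the run, divided by $\prod Q_i(x)$, are at most
\[
\alpha(y')\,\bar\alpha(z')\,\frac{\alpha(y_{t_l})\,\bar\alpha(z_{u_l})}{\sqrt{\pi_{i_{t_l}}q(x_{u_l})}} .
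\]
The interior of a run is determined by $y'$. We may therefore bound the sum over $\gamma'$ by summing independently over the levels of each $y'$ and $z'$ and over all states outside the runs. Attach $\alpha(y')$ and $\bar\alpha(z')$ to the adjacent pieces. Since $M\phi=\phi$:
\begin{itemize}
\item the piece before the first run gives at most $\sum_s\phi(i_{t_1},s)\alpha(i_{t_1},s)\le\delta\sqrt{\pi_{i_{t_1}}}$;
\item the piece after the last run gives at most $\sum_r\bar\alpha(x_{u_j},r)\bar\phi(x_{u_j},r)\le\delta\sqrt{2q(x_{u_j})}$;
\item the piece between runs $l$ and $l+1$ gives at most $e_{k_l,i_{t_{l+1}}}(x_{u_l})$, because its intermediate labels differ from $i_{t_{l+1}}$.
\end{itemize}
Thus one pattern contributes at most $\sqrt2\,\delta^2\prod_{l<j}D(k_l,u_l,t_{l+1})$, times $\LL(\gamma)$. As $\gamma$ is good,
\[
\operatorname{Var}Z\le\sqrt2\,\delta^2\sum_{j\ge1}(m+1)^{3j}\big(2(m+1)^3\big)^{-(j-1)}\le3(m+1)^3\delta^2 .
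\]
Finally,
\[
\operatorname{Var}Z/(\EE Z)^2\le CN^{25\beta-1/4}\log^2N\le N^{-1/10}.
\]
\hfill$\square$

\section{Proofs of Corollary~\ref{cor} and Proposition~\ref{prop}}\label{app:ex}

\begin{proof}[Proof of Corollary~\ref{cor}]
Cauchy--Schwarz gives $p_{ij}\ge b_{ij}^4/4$, so $b_{ij}\le(4T)^{1/4}$. Put $v_i=\sqrt{nP_i/2}\in\mathbb R^{|\mathcal X|}$. Then $b_{ij}=(1-\|v_i-v_j\|^2/n)^n$, and so
\[
1-\|v_i-v_j\|^2\le b_{ij}\le e^{-\|v_i-v_j\|^2}.
\]
If $T\le1/64$, the points $v_i$ are $2^{-1/2}$-separated. A volume bound then gives
\[
\Lambda\le\rho\le\max_i\sum_{j\ne i}b_{ij}\le(4T)^{1/8}\max_i\sum_je^{-\|v_i-v_j\|^2/2}\le C_{|\mathcal X|}T^{1/8}.
\]
So $\Lambda\le1/2$ when $T$ is below a constant depending on $|\mathcal X|$, and Theorem~\ref{thm}(a) applies. For larger $T$, the upper bound is trivial. The lower bound is Theorem~\ref{thm}(b).

Now suppose that all probabilities are at least $p_0$, so that $|\mathcal X|\le1/p_0$. Constants may now depend on $p_0$. By~\eqref{eq:p}, $2p_{ij}=b_{ij}^2\,\EE e^{-|\Xi|/2}$, where $\Xi$ is a sum of $n$ bounded symmetric i.i.d.\ variables. Each is the difference of two independent copies of $\log(P_j/P_i)$ under the law proportional to $\sqrt{P_iP_j}$. This law has all masses at least $p_0$, and $\log(P_j/P_i)$ has minimum at most $0$ and maximum at least $0$. Hence
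\[
\varsigma^2:=\operatorname{Var}\Xi\asymp n\max|\log(P_j/P_i)|^2\asymp nB(P_i,P_j).
\]
By the Berry--Esseen theorem, the distribution function of $\Xi$ is within $C/\varsigma$ of the normal one with the same variance. For large $\varsigma$, every unit interval therefore has probability at most $C/\varsigma$, and a sufficiently long fixed interval about $0$ has probability at least $1/\varsigma$. So $\EE e^{-|\Xi|/2}\asymp1/\varsigma$. For bounded $\varsigma$, Jensen's inequality gives $e^{-\varsigma/2}\le\EE e^{-|\Xi|/2}\le1$. This proves~\eqref{eq:explicit}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
(i) Let $A=\lfloor n^{1/3}\rfloor$ and $P_i=(\cos^2\theta_i,\sin^2\theta_i)$ with $\theta_i=\frac12+i\Delta$. Choose the small number $\Delta>0$ so that $\cos^{2n}\Delta=(\log n)^{1/4}/A$. Then $\Delta\asymp\sqrt{(\log n)/n}$ and $A\Delta\to0$, so all probabilities stay bounded away from zero. By concavity of $\log\cos$,
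\[
b_{ij}=\cos^n((i-j)\Delta)\le b_{12}^{|i-j|},
\]
with equality for neighbors. Hence $S\sim(\log n)^{1/4}$. All pairs have $nB(P_i,P_j)\ge c\log n$, so~\eqref{eq:explicit} gives $P_e=O((\log n)^{-1/4})$.

(ii) Put $b=(3/4)^n$. In the first family, $P_i$ gives mass $3/4$ to a common letter and mass $1/4$ to a letter of its own. Then $b_{ij}=b$ and $p_{ij}=b^2/2$, so $T\to\omega^2/4$. By Theorem~\ref{thm}(b), the family is not identifiable.

For the second family, let $\mathcal X=\{0,1\}^A$, and let $P_0$ have independent Bernoulli$(1/4)$ coordinates. For $1\le i\le A$, obtain $P_i$ by making coordinate $i$ Bernoulli$(3/4)$. Then $b_{ij}=b$ for distinct $i,j\ge1$, so $\Lambda\le\rho\to\omega$. Under $\mu_{ij}/b$, coordinates $i$ and $j$ are fair, and $\ell_{0i},\ell_{0j}$ are independent symmetric random walks with $n$ steps $\pm\log3$. By~\eqref{eq:p}, $p_{ij}\asymp b^2/\sqrt n$, so $T\to0$.

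To bound $\Lambda$ from below, fix $\pi,q$. Draw distinct labels $i,j$ uniformly, and draw $x$ from $\mu_{ij}/b$. The law $\nu$ of $x$ satisfies
\[
\nu(x)\le\frac{Q_0(x)}{A(A-1)b}\Big(\sum_{k=1}^Ae^{\ell_{0k}(x)/2}\Big)^2 .
\]
By the Markov and Chebyshev inequalities, with probability $1-o(1)$ uniformly in $\pi,q$,
\[
\pi_i,\pi_j\le n/A,\qquad|\ell_{0i}(x)|,|\ell_{0j}(x)|\le n^{2/3},\qquad q(x)\le n\nu(x),\qquad\sum_{k\ne i,j}e^{\ell_{0k}(x)/2}\le nA\sqrt b .
\]
On this event, $q(x)\le Cn^3Q_0(x)$ for large $n$.

Let $f_k$ be the indicator of $[-\frac23\log A,-\frac13\log A]$ if $\pi_k\le n/A$, and zero otherwise. For large $n$, $f_k$ vanishes below $\log\pi_k$. On the event above, the upper cutoff in~\eqref{eq:Lambda} removes nothing, and the integral is at least $\frac13\log A-2n^{2/3}$. Since $\sum_k\|f_k\|^2\le\frac13A\log A$, we obtain $\Lambda\ge(1-o(1))(A-1)b$. Thus $\Lambda\to\omega$, and Theorem~\ref{thm} gives the remaining claims.

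(iii) Add $P_0$ to the second family, with $\frac12<\omega<1$. Now $b_{0j}=\sqrt b$ and $p_{0j}\asymp b/\sqrt n$. So $T\to0$ and
\[
\rho\to\tfrac12\big(\omega+\sqrt{\omega^2+4\omega}\big)>1 .
\]
In~\eqref{eq:Lambda}, take $\pi_0=1/2$ and $q=Q_0$. In every term involving label $0$, the variable $r$ is confined to an interval of length $\log2$. By Lemma~\ref{lem:overlap}(ii), these terms total $O(\sqrt T)$. Hence $\Lambda\le\omega+o(1)$, and Theorem~\ref{thm}(a) shows that the family is identifiable.
\end{proof}

\end{document}
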